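\documentclass[12pt, letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[left=1in,top=1in,right=1in,bottom=1in]{geometry}

\newtheorem{teo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\av}{av}
\numberwithin{equation}{section}

\begin{document}

\title{Two-Fifths Laws for Corrected Gaussian Laplacian Matrices
and the Rank of a Semidefinite Relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}
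\maketitle

\begin{abstract}
The semidefinite relaxation of Max-Cut and of $\mathbb{Z}_2$ synchronization
minimizes a largest eigenvalue over all diagonal corrections of trace zero.
For an $n\times n$ Laplacian matrix with centered Gaussian weights of
variance $1/n$, we prove that, in probability, the corrected eigenvalue is
$2-(1.915\ldots+o(1))n^{-2/5}$ and its multiplicity is
$(0.932\ldots+o(1))n^{2/5}$. The second formula also gives the rank of the
solution in Gaussian $\mathbb{Z}_2$ synchronization at every fixed signal
strength $\lambda<1$. The exponent was predicted by Hastings. We also treat
$\lambda^2\geq(2-\delta)\log n$, where $\delta$ is a small absolute constant.
There the rank has order $\nu^{2/5}$ whenever the number $\nu$ of negative
eigenvalues of the Laplacian certificate diverges, and we find the limiting
law of the rank in the Gumbel window. Intermediate signal strengths are not
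covered.
\end{abstract}

\section{Introduction}

Much of the interest in the extreme eigenvalues of random Laplacian matrices
comes from semidefinite programming. One such eigenvalue decides whether the
Goemans--Williamson relaxation \cite{GW} returns the planted solution of a
synchronization problem \cite{Ba}. Motivated by this, Arenas-Velilla and
P\'{e}rez-Abreu \cite{AP} proved that the largest diagonal entry of a Gaussian
Laplacian matrix has Gumbel fluctuations, and compared it with the largest
eigenvalue. The centering they state for the eigenvalue is not correct, and
we do not use it. Its Gumbel law was established by Campbell, Luh and
O'Rourke \cite{CLO1}, who later extended it to sub-Gaussian entries
\cite{CLO2}. These results say when the relaxation stops returning the
planted matrix, which has rank one. Here we ask for the rank of the matrix
that it returns instead.

Let $W$ be an $n\times n$ \textit{GOE matrix}, that is, a symmetric matrix
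whose entries $W_{ij}$, $i\leq j$, are independent centered Gaussian
variables of variance $(1+\delta_{ij})/n$. In $\mathbb{Z}_2$ synchronization
one observes $Y=\frac{\lambda}{n}x_*x_*^t+W$, where $x_*\in\{\pm1\}^n$ and
$\lambda\geq0$, and computes
\begin{equation}\label{sdp}
\widehat X=\operatorname{argmax}\{\Tr(YX):X\succeq0,\ X_{11}=\cdots=X_{nn}=1\}.
\end{equation}
The maximizer is almost surely unique. After a change of signs we may suppose
that $x_*=\one$, the vector of ones. Let
\begin{equation}\label{laplacian}
L=\diag(W\one)-W
\end{equation}
be the Laplacian matrix of $W$, and let $\nu$ be the number of eigenvalues of
$-L$ that exceed $\lambda$. Then $\widehat X=\one\one^t$ if and only if
$\nu=0$, and the threshold for this event is $\lambda\sim\sqrt{2\log n}$
\cite{Ba}.

The dual of \eqref{sdp} is again an eigenvalue problem. Following Delorme and
Poljak \cite{DP}, define the \textit{corrected largest eigenvalue} of $L$ by
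\begin{equation}\label{corrected}
\lambda_{\mathrm{cor}}(L)=\min\Big\{\lambda_{\max}(L+\diag u):
u\in\R^n,\ \sum_iu_i=0\Big\}.
\end{equation}
Its multiplicity at the optimal $u$ has the same law as the rank of
$\widehat X$ for $\lambda=0$. While $\lambda_{\max}(L)$ grows like
$\sqrt{2\log n}$, a theorem of Montanari and Sen \cite{MS} gives
$\lambda_{\mathrm{cor}}(L)\to2$.

The rank of $\widehat X$ is the least number of columns with which a low-rank
factorization, such as the one studied in \cite{BBV}, can solve \eqref{sdp}
exactly. For $\lambda=0$ it is also the number of dimensions occupied by the
ground state of a mean-field spin glass with infinitely many spin components.
In that setting Hastings \cite{Ha} predicted the order $n^{2/5}$; see also
Aspelmeier and Moore \cite{AM}. Heuristically, using $r$ eigenvectors of $W$
costs $(r/n)^{2/3}$ per site, repairing the diagonal costs $1/r$, and the two
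costs balance at $r=n^{2/5}$. The value and the estimation error of
\eqref{sdp} have been studied extensively \cite{FC,JMR,MS}. For the rank when
$\widehat X\neq\one\one^t$, the best rigorous upper bound that we know of is
the deterministic bound $\sqrt{2n}$ of Barvinok \cite{Bar} and Pataki
\cite{Pa}.

We obtain two main results. Theorem \ref{sharp} and Corollary \ref{corlap}
prove Hastings' prediction and identify the constant. For every fixed
$0\leq\lambda<1$, in probability,
\begin{equation*}
\frac{\rank\widehat X}{n^{2/5}}\to\frac52\Big(\frac{4}{15\pi}\Big)^{2/5},
\qquad
n^{2/5}\big(2-\lambda_{\mathrm{cor}}(L)\big)\to
\frac57\Big(\frac{15\pi}{4}\Big)^{2/5}.
\end{equation*}
Theorem \ref{threshold} shows that the same exponent links the rank to the
extreme eigenvalues of $L$. There are absolute constants $\delta,c,C>0$ such
that, if $\lambda^2\geq(2-\delta)\log n$ and $\nu\to\infty$ in probability,
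then
\begin{equation*}
c\,\nu^{2/5}\leq\rank\widehat X\leq C\,\nu^{2/5}
\end{equation*}
with probability tending to one. In the Gumbel window, where $\nu$ has a
Poisson limit, the same theorem gives the limiting law of the rank. In
particular, if the probability of exact recovery tends to $p\in(0,1)$, then
the probability that $\widehat X$ has rank one tends to $p^{1-e^{-2}}$. We do
not treat the range $1\leq\lambda^2<(2-\delta)\log n$.

Section 2 collects facts about a weighted version of \eqref{sdp} and about a
deformed GOE matrix that approximates its dual solution. In Section 3 we
find the order of the rank in the weighted problem. The difficult direction
is the upper bound, since an approximation of the optimizer in norm does not
exclude many tiny eigenvalues. We bound the kernel of the dual solution
instead, using a Gaussian comparison and a cavity argument. In Section 4 we
show that, near the threshold, \eqref{sdp} reduces to a weighted problem on
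the sites where the diagonal of $L$ is extreme. The exact constants are
obtained in Section 5.

\section{On the relaxation and its dual certificate}

We write $\ip{A}{B}=\Tr(A^tB)$, and $\|\cdot\|$, $\|\cdot\|_F$, $|\cdot|$ for
the operator, Frobenius and Euclidean norms. Vectors are identified with
diagonal matrices when convenient, and $\av$ denotes the average of the
coordinates. The rows of a matrix $V$ are denoted by $v_i$. An event in
dimension $k$ holds \textit{with high probability} (w.h.p.) if its
probability tends to one, and \textit{with overwhelming probability} (w.o.p.)
if it is $1-O(k^{-a})$ for every $a$. Statements involving weights $\chi$ are
uniform in $\chi$. We use freely that a GOE matrix has norm at most $2.1$
w.o.p.

\subsection{Optimality conditions}

Given $\chi\in(0,\infty)^k$, call $X$ \textit{feasible} if $X\succeq0$ and
$X_{ii}=\chi_i^2$ for all $i$. For a symmetric matrix $A$, let $\val(A)$ be
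the maximum of $\ip{A}{X}$ over feasible $X$. The following facts are
standard; see \cite{AHO,Bar,Pa}.

\begin{prop}\label{facts}
\begin{enumerate}
\item[(i)] A feasible $X$ is optimal if and only if there is a diagonal
$\Lambda$ such that $S=\Lambda-A\succeq0$ and $SX=0$. The certificate $S$ is
the unique dual solution. It satisfies $\chi_i^2\Lambda_i=(AX)_{ii}$ and
$\sum_i\chi_i^2\Lambda_i=\val(A)$, so that $\ip{S}{X'}=\val(A)-\ip{A}{X'}$
for all feasible $X'$.
\item[(ii)] Some optimizer has rank at most $\sqrt{2k}$.
\item[(iii)] For each $\chi$ and almost every $A$, the optimizer is unique,
$\rank X=\dim\ker S$, and the rank of the optimizers is constant in a
neighborhood of $(A,\chi)$.
\end{enumerate}
\end{prop}

\begin{proof}
Part (i) is strong duality and (ii) is the Barvinok--Pataki bound. In (iii),
uniqueness holds wherever the convex function $\val$ is differentiable.

Pairs $X,S\succeq0$ with $XS=0$ are in semialgebraic bijection with the
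symmetric matrices $X-S$. Those with $\rank X+\rank S<k$ correspond to
singular matrices, so they form a set of dimension less than $k(k+1)/2$. This
set is invariant under $(X,S)\mapsto(DXD,D^{-1}SD^{-1})$ for positive
diagonal $D$. Hence its slice $\{X_{ii}=\chi_i^2\text{ for all }i\}$ has
dimension less than $k(k-1)/2$. Since $A$ and $-S$ agree off the diagonal,
the corresponding matrices $A$ form a null set.

Finally, at a point of uniqueness, optimizers and certificates of nearby
problems converge to $X$ and $S$. Both ranks are lower semicontinuous and
their sum is at most $k$, which gives the last claim.
\end{proof}

\subsection{A Gaussian comparison}

In the rest of this section and in Section 3, $W$ is a $k\times k$ GOE
matrix. The next result is a matrix version of the Slepian--Gordon bound for
the largest eigenvalue \cite{DS}.

\begin{prop}\label{gordon}
Let $j\leq k$ and $\theta_1,\ldots,\theta_j\geq0$, and put
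$\rho_i=(k^{-1}\sum_a\theta_a\gamma_{ia}^2)^{1/2}$, where the $\gamma_{ia}$
are independent standard Gaussian variables. Let
$f:\R_+^k\to[-\infty,\infty)$ be upper semicontinuous and let $t>0$. With
probability at least $1-e^{-t^2/4}$, every symmetric $X$ with eigenvalues
$\theta_1,\ldots,\theta_j,0,\ldots,0$ satisfies
\begin{equation*}
\ip{W}{X}+f\big(\sqrt{X_{11}},\ldots,\sqrt{X_{kk}}\big)\leq
\E\sup_{y}\Big\{2\sum_i\rho_iy_i+f(y)\Big\}+\frac{t\|X\|_F}{\sqrt k}.
\end{equation*}
\end{prop}

\begin{proof}
Write $X=U\Theta U^t$ with $U^tU=I_j$. For two such matrices let
$q=U^tU'$. Then
\begin{equation*}
\|X-X'\|_F^2=2\sum_a\theta_a^2-2\sum_{a,b}\theta_a\theta_bq_{ab}^2
\leq4\sum_a\theta_a^2(1-q_{aa})=2\|(U-U')\Theta\|_F^2 .
\end{equation*}
The variance of $\ip{W}{X-X'}$ is $2\|X-X'\|_F^2/k$. Thus the increments of
$\ip{W}{X}$ are dominated by those of
$2k^{-1/2}\sum_{i,a}\gamma_{ia}\theta_aU_{ia}$, and this process is at most
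$2\sum_i\rho_i\sqrt{X_{ii}}$ by Cauchy--Schwarz. The Sudakov--Fernique
inequality for processes with equal means \cite[Theorem 2.2.3]{AT} bounds the
expected supremum, and Gaussian concentration gives the result.
\end{proof}

\subsection{The edge of a reference matrix}

Assume from now on that
\begin{equation}\label{weights}
0<\chi_i\leq2,\qquad\av(\chi^2)=1,
\end{equation}
and set
\begin{equation*}
b=\av(\chi)\in[1/2,1],\qquad S_0=\diag(b+1/\chi_i)-W .
\end{equation*}
For feasible $X$ we have $\ip{S_0}{X}=2kb-\ip{W}{X}$. Let
$\sigma_1\leq\cdots\leq\sigma_k$ be the eigenvalues of $S_0$. The diagonal of
$S_0$ need not be bounded, so we prove the edge estimate that we need. The
method is that of \cite{PS}.

\begin{prop}\label{edge}
For fixed $K,\eta>0$, w.o.p., all $j\leq Kk^{2/5}$ satisfy
\begin{equation*}
\Big|\sigma_j-\Big(\frac{3\pi}{2}\sqrt{\av(\chi^3)}\,\frac jk\Big)^{2/3}\Big|
\leq\eta k^{-2/5}.
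\end{equation*}
\end{prop}

\begin{proof}
Apply Proposition \ref{gordon} with $j=1$, $\theta_1=1$ and
$f(y)=-b-\sum_iy_i^2/\chi_i$. The expected supremum is zero, so
$\sigma_1\geq-k^{-1/2}\log k$ w.o.p.

Fix $z_0$ in the upper half-plane and put $z=k^{-2/5}z_0$. Let
$G=(S_0-z)^{-1}$ and
\begin{equation*}
m=k^{-1}\E\Tr G,\qquad\omega=z+m-b,\qquad B_i=(1/\chi_i-\omega)^{-1}.
\end{equation*}
Gaussian integration by parts gives
\begin{equation*}
\E G_{ii}=B_i\Big(1+\E\big[(k^{-1}\Tr G-m)G_{ii}\big]+k^{-1}\E(G^2)_{ii}\Big).
\end{equation*}
By the Poincar\'{e} inequality and the identity
$\|G\|_F^2=\operatorname{Im}\Tr G/\operatorname{Im}z$, for deterministic $M$,
\begin{equation}\label{variance}
\operatorname{Var}(k^{-1}\Tr MG)\leq
\frac{C\|M\|^2\operatorname{Im}m}{k^2(\operatorname{Im}z)^3}.
\end{equation}
Since $|B_i|\leq1/\operatorname{Im}m$, averaging over $i$ yields
$m=\av(B)+O(k^{-3/5})$. Hence $\omega=z'+\av(B)-b$ with $z'=z(1+o(1))$.
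Taking imaginary parts gives $\av(|B|^2)<1$. The identity
$B-\chi=\omega\chi B$ gives
\begin{equation*}
z'=\omega\big(1-\av(\chi B)\big)=-\omega^2\av(\chi^2B).
\end{equation*}
Moreover,
\begin{equation*}
2\operatorname{Re}\big(1-\av(\chi B)\big)\geq\av(|B-\chi|^2)
\geq\frac{|\omega|^2}{(1+2|\omega|)^2}.
\end{equation*}
Therefore $\omega\to0$, and then $\omega=(i+o(1))\sqrt{z/\av(\chi^3)}$.

Pass to a subsequence on which $\av(\chi^3)$ tends to a limit $a$. By
\eqref{variance}, $k^{1/5}\operatorname{Im}(k^{-1}\Tr G)$ tends in
probability to $\operatorname{Re}\sqrt{z_0/a}$. So the Poisson integrals of
the measures $k^{-2/5}\sum_j\delta_{k^{2/5}\sigma_j}$ converge to that of
$\pi^{-1}\sqrt{x_+/a}\,dx$, and the measures converge vaguely. With the bound
on $\sigma_1$, this proves the claim w.h.p. Each $\sigma_j$ is within
$k^{-1/2}\log k$ of its median w.o.p., which completes the proof.
\end{proof}

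\section{Estimates for the rank in the weighted problem}

We begin with two consequences of the Gaussian comparison. The first says
that a subspace of low energy has a nearly prescribed diagonal. The second
bounds from below the cost of the diagonal constraint. For an orthogonal
projection $N$ of rank $j$, write
\begin{equation*}
s_i=\sqrt{N_{ii}}-\chi_i\sqrt{j/k}.
\end{equation*}

\begin{prop}\label{twoineq}
Under \eqref{weights}, w.o.p., every projection $N$ of rank at most $\sqrt k$
and every feasible $X$ of rank at most $2\sqrt k$ satisfy
\begin{align}
0.995\sum_is_i^2/\chi_i&\leq\ip{S_0}{N}+C,\label{flat}\\
c\|X\|_F^2/k&\leq\ip{S_0}{X}+k^{0.55}.\label{penalty}
\end{align}
\end{prop}

\begin{proof}
For \eqref{flat}, take $\theta_1=\cdots=\theta_j=1$ and write
$a=\sqrt{j/k}$, $y_i=\chi_ia+s_i$, $\rho_i=a+e_i$. Let
$f(y)=-bj-\sum_iy_i^2/\chi_i+0.995\sum_is_i^2/\chi_i$. Then
\begin{equation*}
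2\sum_i\rho_iy_i+f(y)=\sum_i\Big(2\chi_iae_i+2s_ie_i-\frac{s_i^2}{200\chi_i}\Big)
\leq\sum_i\chi_i(2ae_i+200e_i^2).
\end{equation*}
Since $\E e_i\leq0$ and $\E e_i^2\leq2/k$, Proposition \ref{gordon} with
$t=\log k$ and a union bound over $j$ give \eqref{flat}.

For \eqref{penalty}, round the eigenvalues of $X$ down to multiples of $1/k$.
This changes $\ip{W}{X}$ and $\|X\|_F^2/k$ by $O(1)$, preserves the
inequalities $X_{ii}\leq\chi_i^2$, and leaves at most $(k^2+1)^{2\sqrt k}$
possible spectra. For each spectrum, let $f=0$ on
$\{y_i\leq\chi_i\text{ for all }i\}$ and $f=-\infty$ elsewhere. The expected
supremum is $2kb\,\E\rho_1$. We have $\E\rho_1^2\leq1$. The equivalence of
moments for Gaussian quadratic forms gives $\E|\rho_1^2-1|\geq c\|X\|_F/k$.
By Cauchy--Schwarz, $\E(\rho_1-1)^2\geq c\|X\|_F^2/k^2$, so
\begin{equation*}
2\E\rho_1=1+\E\rho_1^2-\E(\rho_1-1)^2\leq2-c\|X\|_F^2/k^2 .
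\end{equation*}
Take $t^2=40\sqrt k\log k$ and a union bound over the spectra. The term
$t\|X\|_F/\sqrt k$ is absorbed by Young's inequality at a cost $O(t^2)$.
\end{proof}

Next we normalize the rows of the lowest eigenvectors of $S_0$, as was done
for equal weights in \cite{MS}.

\begin{prop}\label{trial}
Under \eqref{weights}, w.o.p., there is a feasible $X_1=V_1V_1^t$ with
\begin{equation}\label{trialbounds}
\ip{S_0}{X_1}\leq Ck^{3/5},\qquad\sum_i\chi_i|(S_0V_1)_i|^2\leq Ck^{3/5}.
\end{equation}
Moreover $|\val(W)-2kb|\leq Ck^{3/5}$, and every feasible $X$ of rank at most
$2\sqrt k$ with $\ip{W}{X}\geq\val(W)-1$ satisfies $\|X\|_F\leq Ck^{4/5}$.
\end{prop}

\begin{proof}
Let the columns of $U$ be the first $j=\lceil k^{2/5}\rceil$ eigenvectors of
$S_0$, and let $V_0=\sqrt{k/j}\,U$. Proposition \ref{edge} gives
$\ip{S_0}{UU^t}\leq C$ and $\|S_0V_0\|_F\leq Ck^{1/10}$. Let $V_1=V_0+R$ be
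obtained by rescaling row $i$ to length $\chi_i$, with any direction for a
zero row. By \eqref{flat},
\begin{equation*}
\sum_i|R_i|^2/\chi_i=\frac kj\sum_is_i^2/\chi_i\leq Ck^{3/5}.
\end{equation*}
Since $b+1/\chi_i\leq3/\chi_i$ and $\|W\|\leq3$, both bounds in
\eqref{trialbounds} follow by expanding $V_1=V_0+R$. They give the lower
bound on $\val(W)$. The other claims follow from \eqref{penalty} and
Proposition \ref{facts}(ii).
\end{proof}

For use in Section 4, we allow any symmetric objective $A$, possibly
depending on $W$, such that
\begin{equation}\label{perturb}
\|A-W\|\leq k^{-2}\min_i\chi_i^2 .
\end{equation}
Let $S=\Lambda-A$ be its certificate, and define $d_i$ by
\begin{equation*}
\Lambda_i=b+(1+d_i)/\chi_i .
\end{equation*}
A site with $d_i$ close to $-1$ could carry a localized null vector of $S$.
The following cavity estimate will exclude such sites.

\begin{prop}\label{cavity}
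Suppose that \eqref{weights} holds and $\max_i\chi_i\leq1.3$. Then, w.o.p.,
$d_i\geq-\frac34b\chi_i-o(1)$ for all $i$ and all $A$ satisfying
\eqref{perturb}.
\end{prop}

\begin{proof}
Fix $i$. Let $W'$ be $W$ without row and column $i$, and let
$g=(W_{ij})_{j\neq i}$. Let $X'=VV^t$ and $S'=\Lambda'-W'$ be the optimizer
and the certificate for $W'$ with weights $(\chi_j)_{j\neq i}$. They are
independent of $g$. After rescaling by factors $1+O(1/k)$, Proposition
\ref{trial} gives
\begin{equation*}
\|X'\|_F\leq Ck^{4/5},\qquad\sum_j\chi_j^2\Lambda_j'=(2b+o(1))k,\qquad
\chi_j^2|\Lambda'_j|=|(W'X')_{jj}|\leq Ck^{4/5}.
\end{equation*}
Thus $X'$ and $\chi S'\chi$ are positive semidefinite, with traces $O(k)$ and
norms $O(k^{4/5})$. Concentration of Gaussian quadratic forms gives, w.o.p.,
\begin{equation*}
g^tX'g=1+o(1),\qquad\sum_j\chi_jg_j^2=b+o(1),\qquad g^t\chi S'\chi g=2b+o(1).
\end{equation*}

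Put $e=V^tg/|V^tg|$ and $\alpha_j=\chi_ig_j/2$, so that
$|\alpha_j|\leq\chi_ik^{-1/2}\log k$ w.o.p. Assign the vector $\chi_ie$ to
site $i$. Replace $v_j$ by $v_j+\chi_j\alpha_je$, rescaled to length
$\chi_j$. The new row is $v_j+\chi_j\alpha_je+r_j$, where
\begin{equation*}
|r_j|\leq C\big(|\alpha_j|\,|\ip{v_j}{e}|+\chi_j\alpha_j^2\big).
\end{equation*}
As $S'V=0$, we have
$\sum_j\Lambda_j'\ip{v_j}{e}^2=(Ve)^tW'Ve\leq3\|X'\|$. Hence
$\sum_j(\Lambda_j'+4)|r_j|^2=o(\chi_i^2)$. Also
$0\preceq S'\preceq\Lambda'+3I$, so the $r_j$ are negligible both in the
Frobenius norm and in the seminorm defined by $S'$. By Proposition
\ref{facts}(i) and $S'V=0$, this configuration shows that
\begin{align*}
\val(W)-\val(W')&\geq2\chi_i|V^tg|+\chi_i^2\sum_j\chi_jg_j^2
-\frac{\chi_i^2}{4}g^t\chi S'\chi g-o(\chi_i^2)\\
&=2\chi_i+\frac b2\chi_i^2-o(\chi_i).
\end{align*}

In the other direction, deleting site $i$ from an optimizer for $A$ lowers
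the objective by $(2\Lambda_i-A_{ii})\chi_i^2$. Replacing $A$ by $W$ changes
both values by at most $\chi_i^2/k$. Since $A_{ii}=o(1)$, we conclude that
$\chi_i\Lambda_i\geq1+b\chi_i/4-o(1)$. A union bound over $i$ completes the
proof.
\end{proof}

\begin{teo}\label{weighted}
There are absolute constants $c,C>0$ with the following property. If
$0<\chi_i\leq1.3$ and $\av(\chi^2)=1$, then w.o.p., for every $A$ satisfying
\eqref{perturb}, every optimizer $X$ and the certificate $S$ satisfy
\begin{equation*}
ck^{2/5}\leq\rank X\leq\dim\ker S\leq Ck^{2/5}.
\end{equation*}
\end{teo}

\begin{proof}
For the lower bound we may assume $\rank X\leq2\sqrt k$. Then Proposition
\ref{trial} gives $\rank X\geq(\Tr X)^2/\|X\|_F^2\geq ck^{2/5}$.

For the upper bound, $0\preceq S\preceq\Lambda+3I$ implies
$S(\Lambda+3I)^{-1}S\preceq S$. Also $0<\Lambda_i+3\leq C(1+|d_i|)/\chi_i$.
So for every feasible $V_1V_1^t$,
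\begin{equation}\label{gap}
\sum_i\frac{\chi_i|(SV_1)_i|^2}{1+|d_i|}\leq
C\big(\val(A)-\ip{A}{V_1V_1^t}\big).
\end{equation}
Take $V_1$ from Proposition \ref{trial}. Since $S=S_0+d/\chi+(W-A)$, we obtain
\begin{equation*}
\sum_i\frac{\chi_id_i^2}{1+|d_i|}\leq Ck^{3/5},\qquad
\sum_i\chi_id_i=\val(A)-2kb\geq-Ck^{3/5}.
\end{equation*}
Hence $\bar d_i=\min(d_i,1)$ satisfies $\sum_i\chi_i\bar d_i^{\,2}\leq Ck^{3/5}$
and $\sum_i\chi_i\bar d_i\geq-Ck^{3/5}$. By Proposition \ref{cavity},
$\bar d_i\geq-0.98$.

Let $N$ project onto a subspace of $\ker S$ of dimension $j\leq\sqrt k$. Then
\begin{align*}
\sum_i\frac{\bar d_iN_{ii}}{\chi_i}
&=\frac jk\sum_i\chi_i\bar d_i+2\sqrt{\frac jk}\sum_i\bar d_is_i
+\sum_i\frac{\bar d_is_i^2}{\chi_i}\\
&\geq-Cjk^{-2/5}-0.99\sum_i\frac{s_i^2}{\chi_i}.
\end{align*}
As $\ip{S}{N}=0$, this gives
$\ip{S_0}{N}\leq1+Cjk^{-2/5}+0.99\sum_is_i^2/\chi_i$. Together with
\eqref{flat}, we get
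\begin{equation}\label{kernel}
\ip{S_0}{N}\leq C(1+jk^{-2/5}),\qquad
\sum_is_i^2/\chi_i\leq C(1+jk^{-2/5}).
\end{equation}
If $j=\lceil Kk^{2/5}\rceil$, Proposition \ref{edge} gives
$\ip{S_0}{N}\geq\sigma_1+\cdots+\sigma_j\geq cK^{5/3}$. For a large absolute
constant $K$ this contradicts \eqref{kernel}. Hence $\dim\ker S<j$.
\end{proof}

\begin{remark}
The restriction $\chi_i\leq1.3$ comes from the simple trial configuration in
Proposition \ref{cavity}. It holds in both of our applications.
\end{remark}

\section{Limiting law for the rank near the recovery threshold}

We return to \eqref{sdp} with $x_*=\one$. Let $\gamma$ be a standard Gaussian
variable and put
\begin{equation*}
h=Y\one,\qquad\mu_n=n\,\Prob(\gamma>\lambda).
\end{equation*}
In this section $\delta\leq1/28$ is a sufficiently small absolute constant,
and $\lambda=\lambda_n$ satisfies
\begin{equation}\label{range}
\lambda^2\geq(2-\delta)\log n,\qquad\liminf_n\mu_n>0.
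\end{equation}
The next result shows that the rank is produced by the sites where $h_i$ is
within about $1/\lambda$ of zero.

\begin{prop}\label{reduction}
Assume \eqref{range}. On an enlarged probability space there is a random
$\beta$, with $\lambda\beta\to1$ in probability, for which the following
holds. Put
\begin{equation*}
D=\{i:|h_i|<\beta\},\qquad k=|D|,\qquad w_i=1-h_i^2/\beta^2\quad(i\in D).
\end{equation*}
There is a matrix $W^D$, which given $(h,\beta)$ is a $k\times k$ GOE matrix,
such that w.h.p.:
\begin{enumerate}
\item[(i)] $\nu=|\{i:h_i<\beta\}|$, $k\leq n^\delta$, and
$w_i\geq n^{-2\delta}$ for all $i\in D$;
\item[(ii)] $\rank\widehat X-1$ is the rank of an optimizer of the problem
with diagonal $(w_i)$ and some objective $A$ with
$\|A-W^D\|\leq n^{-1/7}$. This rank is zero when $k=0$.
\end{enumerate}
\end{prop}

\begin{proof}
We write $\Ot(a)$ for a number, vector or matrix whose Frobenius norm is
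w.h.p.\ at most $n^{C\delta}a$, with $C$ absolute.

\smallskip\noindent\textit{Step 1: decoupling.} Let $\Pi$ be the projection
onto $\one^\perp$. The matrix $\Pi W\Pi$ is independent of $h$, so it equals
$\Pi W'\Pi$ for a GOE matrix $W'$ independent of $h$. With $H=\diag(h)-W'$,
\begin{equation*}
\lambda\Pi+L=\diag(h)-Y=\Pi H\Pi .
\end{equation*}
Thus $\widehat X$ minimizes $\ip{\Pi H\Pi}{X}$, and $\nu$ is the number of
negative eigenvalues of $\Pi H\Pi$. The covariance of $h$ is
$I+\one\one^t/n$. Conditioning on a common Gaussian shift, we may assume that
the $h_i$ are independent, with variance one and mean
$\lambda+O(n^{-1/2}\log n)$.

Let $T=\{i:h_i\leq10\}$, and let the subscript $c$ denote restriction to the
complement of $T$. W.h.p., $|T|\leq n^\delta$, $\max_i|h_i|\leq\log n$ and
$H_c\succeq7I$. Put
\begin{equation*}
G=H_c^{-1},\qquad\beta=n^{-1}\Tr G,\qquad B=W'_{cT},\qquad\Phi=GB .
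\end{equation*}
The number $\beta$ lies between the two sums
$n^{-1}\sum_{j\notin T}(h_j\pm3)^{-1}$, so $\lambda\beta\to1$. Given $T$ and
$H_c$, the variables $h_i$, $i\in T$, have densities bounded by $C\lambda$.
Hence w.h.p.
\begin{equation}\label{separation}
\big||h_i|-\beta\big|\geq n^{-2\delta}\qquad\text{for all }i\in T .
\end{equation}

Given $h$ and $H_c$, the entries of $B$ are independent centered Gaussian
variables of variance $1/n$. Therefore all entries of $B$, $\Phi$, $W'_{TT}$
and $B^tGB-\beta I$ are $\Ot(n^{-1/2})$, and $\one^tB$, $\one^t\Phi$ are
$\Ot(1)$. Also, uniformly in $p,q,r\in T$,
\begin{equation}\label{cubic}
\sum_{j\notin T}\Phi_{jp}\Phi_{jq}B_{jr}=\Ot(n^{-1}).
\end{equation}
Indeed, this sum is odd in $B$, and the Poincar\'{e} inequality bounds its
variance by $Cn^{-2}$.

\smallskip\noindent\textit{Step 2: the primal solution.} Let $VV^t$ be
feasible, and let $e$ be a unit vector such that $Z=V-\one e^t$ satisfies
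\begin{equation}\label{close}
Z=\Ot(1),\qquad\one^tZ=\Ot(1).
\end{equation}
Write $V=xe^t+V^\perp$ with $V^\perp e=0$. Then $|z_i|^2=2(1-x_i)$, so
$\sum_i|1-x_i|=\Ot(1)$. It follows that
$\ip{B(x_T-\one)}{x_c-\one}=\Ot(n^{-1/2})$. Also $\Pi V=Z+\Ot(n^{-1/2})$.
Completing the square in $Z_c$ gives
\begin{equation}\label{energy}
\begin{split}
\ip{\Pi H\Pi}{VV^t}={}&\sum_{i\in T}\big(2h_i(1-x_i)-\beta(1-x_i^2)\big)\\
&+\big\|H_c^{1/2}(Z_c-\Phi V_T^\perp)\big\|_F^2+\Ot(n^{-1/2}).
\end{split}
\end{equation}
The $i$-th summand is minimized at the point $x_i^0$ of $[-1,1]$ nearest to
$h_i/\beta$. Choose $x_T=x^0$, $V_c^\perp=\Phi V_T^\perp$, and $x_j>0$ for
$j\notin T$. This feasible point satisfies \eqref{close}, and its square term
in \eqref{energy} is $\Ot(n^{-1})$.

From now on let $VV^t=\widehat X$. Comparison with $\one\one^t$ gives
$\sum_i(h_i-3)|(\Pi V)_i|^2\leq0$, so $\Pi V=\Ot(1)$. Let $e$ be the
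direction of the mean row of $V$, whose squared length is
$1-\|\Pi V\|_F^2/n$. Then \eqref{close} holds and $\one^tV^\perp=0$.
Comparison with the feasible point above yields
\begin{equation}\label{primal}
x_T=x^0+\Ot(n^{-1/4}),\qquad Z_c=\Phi V_T^\perp+\Ot(n^{-1/4}).
\end{equation}

\smallskip\noindent\textit{Step 3: the dual solution.} Write the certificate
as $S=\Lambda-Y=\diag(u)+\Pi H\Pi$, where $u=\Lambda-h$. From $SV=0$ we get
$u_i=-\ip{v_i}{(\Pi H\Pi V)_i}$. By \eqref{primal}, up to an error
$\Ot(n^{-1/4})$, the rows of $HZ$ in $T$ are $h_iz_i-\beta v_i^\perp$, and
the other rows form the matrix $-B(x_T-\one)e^t$. The two projections $\Pi$
do not change this description. Therefore
\begin{equation}\label{dual}
u_c=B(x_T-\one)+\Ot(n^{-1/4}),\qquad
\Lambda_i-\beta=(|h_i|-\beta)_++\Ot(n^{-1/4})\quad(i\in T).
\end{equation}

\smallskip\noindent\textit{Step 4: Schur complements.} On $\one^\perp$ the
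quadratic form of $S$ is that of $K=\Lambda-W'$. By \eqref{dual},
$K_c\succeq6I$. Minimizing this form over the vectors of $\one^\perp$ with a
given restriction to $T$ produces the positive semidefinite matrix
\begin{equation*}
\mathcal S=K_{TT}-B^tK_c^{-1}B+\frac{pp^t}{\one^tK_c^{-1}\one},\qquad
p=\one_T+B^tK_c^{-1}\one .
\end{equation*}
Restriction to $T$ maps $\ker S\cap\one^\perp$ injectively into
$\ker\mathcal S$.

We have $\diag(u_c)\Phi=\Ot(n^{-1/2})$ and
$K_c^{-1}B=\Phi-K_c^{-1}\diag(u_c)\Phi$. Hence $p=\Ot(1)$, and the last term
of $\mathcal S$ is $\Ot(n^{-1})$. By \eqref{cubic} and \eqref{dual},
\begin{equation*}
B^tK_c^{-1}B=B^tGB-\Phi^t\diag(u_c)\Phi+\Ot(n^{-1})=B^tGB+\Ot(n^{-3/4}).
\end{equation*}
Consequently
\begin{equation*}
\mathcal S=\diag(\Lambda_i-\beta)_{i\in T}-J+\Ot(n^{-3/4}),\qquad
J=W'_{TT}+B^tGB-\beta I=\Ot(n^{-1/2}).
\end{equation*}
The same computation with $u=0$ reduces the form of $H$ on $\one^\perp$ to
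$\diag(h_i-\beta)+\Ot(n^{-1/2})$, and preserves the number of negative
eigenvalues. With \eqref{separation}, this proves (i).

By \eqref{separation} and \eqref{dual}, the block of $\mathcal S$ on
$T\setminus D$ is at least $\frac12n^{-2\delta}I$. Eliminating it gives a
positive semidefinite matrix $\mathcal S_D$, equal to a diagonal matrix minus
$J_{DD}$ up to an error $\Ot(n^{-3/4})$. The columns of $V^\perp$ lie in
$\ker S\cap\one^\perp$, while $x\notin\one^\perp$. Thus
\begin{equation*}
\mathcal S_DV_D^\perp=0,\qquad\rank V_D^\perp=\rank V^\perp=\rank\widehat X-1 .
\end{equation*}
By Proposition \ref{facts}(i), the Gram matrix of the rows of $V_D^\perp$ is
an optimizer for an objective $J_{DD}+\Ot(n^{-3/4})$. Its diagonal entries
are $1-x_i^2=w_i(1+\Ot(n^{-1/4}))$. A diagonal congruence makes them exactly
$w_i$ and changes the objective by $\Ot(n^{-3/4})$.

\smallskip\noindent\textit{Step 5: Gaussian coupling.} Condition on $h$ and
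$H_c$, and let $g_a$ be the eigenvalues of $G$. The $D\times D$ block of
$B^tGB-\beta I$ is $n^{-1}\sum_ag_a(\xi_a\xi_a^t-I)$, with independent
standard Gaussian vectors $\xi_a\in\R^k$. Its covariance is a multiple of
that of the GOE.

We use Yurinskii's coupling \cite[Chapter 10]{Po}. Consider a sum of
independent centered vectors in $\R^p$ whose third absolute moments add up to
$m_3$. For $t>0$, it can be coupled to within distance $3t$ of a Gaussian
vector with the same covariance, except with probability
$C\kappa(1+|\log\kappa|/p)$, where $\kappa=pm_3t^{-3}$. Here $p=\Ot(1)$ and
$m_3=\Ot(n^{-2})$. Adding the independent block $W'_{DD}$, we obtain
\begin{equation*}
J_{DD}=\alpha W^D+\Ot(n^{-2/3}),\qquad\alpha\geq n^{-1/2}.
\end{equation*}
Dividing by $\alpha$ proves (ii) when $\delta$ is small.
\end{proof}

For $\mu>0$, take a Poisson process on $(-1,1)$ with intensity $\mu e^xdx$
and points $x_i$. Let $R_\mu$ be the rank of the optimizer with diagonal
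$(1-x_i^2)$ and an independent GOE objective. We set $R_\mu=0$ if there are
no points.

\begin{teo}\label{threshold}
There are absolute constants $\delta,c,C>0$ such that the following holds
when $\lambda^2\geq(2-\delta)\log n$.
\begin{enumerate}
\item[(a)] If $\mu_n\to\infty$, then $\nu/\mu_n\to e$ in probability, and
\begin{equation*}
c\,\nu^{2/5}\leq\rank\widehat X\leq C\,\nu^{2/5}\qquad\text{w.h.p.}
\end{equation*}
\item[(b)] If $\mu_n\to\mu\in(0,\infty)$, then $\rank\widehat X$ converges in
distribution to $1+R_\mu$, and $\nu$ to a Poisson variable of mean $e\mu$. In
particular,
\begin{equation*}
\Prob(\rank\widehat X=1)\to\exp\big(-(e-e^{-1})\mu\big),\qquad
\Prob(\widehat X=\one\one^t)\to\exp(-e\mu).
\end{equation*}
\end{enumerate}
\end{teo}

\begin{proof}
For fixed $x$, Gaussian tail asymptotics give
$n\Prob(\lambda h_i\leq x)=(e^x+o(1))\mu_n$. Recall that $\lambda\beta\to1$.

In case (a), the law of large numbers and Proposition \ref{reduction} give,
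in probability,
\begin{equation*}
\frac{\nu}{\mu_n}\to e,\qquad\frac{k}{\mu_n}\to e-e^{-1},\qquad
\av(w)\to\frac{\int_{-1}^1(1-x^2)e^xdx}{\int_{-1}^1e^xdx}=\frac{4}{e^2-1}.
\end{equation*}
The last limit exceeds $1.3^{-2}$. So the weights $\chi_i^2=w_i/\av(w)$
satisfy $\chi_i\leq1.3$ w.h.p. Condition \eqref{perturb} holds because
$n^{-1/7}\leq n^{-4\delta}$. Now apply Theorem \ref{weighted} conditionally
on $(h,\beta)$.

In case (b), the points $h_i/\beta$ that lie in $(-\infty,1)$ converge to a
Poisson process with intensity $\mu e^xdx$. The claims follow from
Proposition \ref{reduction}, Proposition \ref{facts}(iii) and the continuous
mapping theorem.
\end{proof}

\begin{remark}
\begin{enumerate}
\item[(a)] Since $\nu$ is monotone in $\lambda$, the condition
$\mu_n\to\infty$ is equivalent to $\nu\to\infty$ in probability. If
$\lambda^2=a\log n$ with $2-\delta\leq a<2$, the rank is
$n^{(2-a)/5+o(1)}$.
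\item[(b)] The limit of $\nu$ in part (b), and hence the probability of exact
recovery, also follow from \cite{CLO1}. The two probabilities in (b) differ
because a site with $h_i<-\beta$ is flipped without increasing the rank.
\end{enumerate}
\end{remark}

\section{Limiting law for the corrected largest eigenvalue}

We now take $k=n$ and $\chi_i=1$, so that $S_0=2I-W$ has Haar distributed
eigenvectors, independent of its eigenvalues. Put
\begin{equation*}
\eps=\Big(\frac{15\pi}{4n}\Big)^{2/5},\qquad\ell=\sqrt\eps\,\log n .
\end{equation*}
In this section $o(\cdot)$ refers to convergence in probability, and bounds
$O(\cdot)$ hold w.h.p.

Define $\hat\eps$ by $\Tr(\hat\eps I-S_0)_+=1$, and let
$X_0=n(\hat\eps I-S_0)_+$. Integration against the density
$\pi^{-1}\sqrt x$, justified by Proposition \ref{edge}, gives
$\|X_0\|\leq2n\eps$ and
\begin{equation}\label{constants}
\hat\eps\sim\eps,\qquad\rank X_0\sim\frac{5}{2\eps},\qquad
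\|X_0\|_F^2\sim\frac47n^2\eps,\qquad\ip{S_0}{X_0}\sim\frac37n\eps .
\end{equation}

Let $P_j$ be the projection onto the first $j$ eigenvectors of $S_0$, and set
\begin{equation*}
m=\lfloor n^{0.97}\rfloor,\quad P=P_m,\quad Q=I-P,\quad G=QS_0^{-1},\quad
\bar g=\frac{\Tr G}{n-m},\quad R=G-\bar gQ .
\end{equation*}
By eigenvalue rigidity \cite{EYY}, w.h.p.\ every eigenvalue of $W$ is within
$n^{-0.6}$ of the corresponding semicircle quantile. It follows that
$\sigma_j+\eps$ is comparable to $\eps+(j/n)^{2/3}$, that
$\|G\|=O(n^{0.02})$, and that $\bar g=1+O(n^{-0.01})$.

Condition on the eigenvalues and the first $m$ eigenvectors. By concentration
on the special orthogonal group \cite[Theorem 4.4.27]{AGZ}, every fixed
matrix $M$ then satisfies
\begin{equation}\label{haar}
\Prob\big(|\ip{R}{M}|>t\|G\|\,\|M\|_F\big)\leq2e^{-cnt^2}.
\end{equation}

Fix a large constant $C_0$. We call $X\succeq0$ \textit{admissible} if
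$\ip{S_0+\eps I}{X}\leq C_0n\eps$ and $\|X\|_F\leq C_0n\sqrt\eps$. In that
case $PXP$ is admissible, and
\begin{equation}\label{tails}
\Tr X=O(n),\qquad\Tr\big((I-P_j)X\big)=O\big(n\eps(n/j)^{2/3}\big).
\end{equation}
For a symmetric matrix $M$, let $\zeta_i(M)=M_{ii}-n^{-1}\Tr M$, and put
$\Delta=\frac12\diag(\zeta(X_0))$. Each row of the eigenvector matrix is
uniform on the sphere. Hence w.h.p.\ $\max_i|\zeta_i(X_0)|\leq\ell$, and
$(P_j)_{ii}\leq2j/n$ for all $i$ and all $j\geq n^{1/3}$.

Finally, let $\psi(t)=\max_{|s|\leq\ell}(2st-s^2)$. This convex function is
$2\ell$-Lipschitz and equals $t^2$ on $[-\ell,\ell]$.

The first part of the next result is a restricted isometry property for
rank-one measurements, of the kind used in low-rank recovery \cite{KRT}.

\begin{prop}\label{isometry}
The following estimates hold uniformly over admissible $X=PXP$, over
differences $M$ of two such matrices, and over diagonal $\alpha$ with
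$\|\alpha\|\leq\ell$:
\begin{align}
\sum_i\psi(\zeta_i(M))&=\frac2n\|M\|_F^2+o(n\eps),\label{rip}\\
\ip{\Delta}{M}&=\frac1n\ip{X_0}{M}+o(n\eps),\label{polar}\\
\ip{G}{\alpha X\alpha}&\leq\frac{\Tr X}{n}\|\alpha\|_F^2+o(n\eps).\label{schur}
\end{align}
In particular, $\|\Delta\|_F^2\sim\frac27n\eps$.
\end{prop}

\begin{proof}
Realize the first $m$ eigenvectors by applying Gram--Schmidt to an
$n\times m$ standard Gaussian matrix $\Gamma$ with rows $\gamma_i$. Then
$M=n^{-1}\Gamma\widetilde M\Gamma^t$. The change of basis is triangular with
singular values $1+o(1)$, so $\|\widetilde M\|_F=(1+o(1))\|M\|_F$.

Let $j_a=\min(2^a\lceil n^{2/5}\rceil,m)$ for $a\geq0$, stopping at $m$, and
let $j_{-1}=0$. Decompose $M$ into the terms
$P_{j_a}MP_{j_a}-P_{j_{a-1}}MP_{j_{a-1}}$. By \eqref{tails} and
triangularity, $\widetilde M$ is a sum of matrices supported on the leading
$j_a\times j_a$ corners, with nuclear norms at most
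$Cn\sqrt\eps(n/j_a)^{1/3}$. Let $\mathcal K$ be the deterministic set of all
such symmetric sums with Frobenius norm at most $Cn\sqrt\eps$.

Put $\tilde\zeta_i=n^{-1}\ip{\gamma_i\gamma_i^t-I}{\widetilde M}$, and let
$\tau_i$ be independent signs. The leading $j\times j$ corner of
$\sum_i\tau_i(\gamma_i\gamma_i^t-I)$ has expected norm at most $C\sqrt{nj}$,
by a net argument and Bernstein's inequality. Therefore
\begin{equation*}
\E\sup_{\mathcal K}\Big|\sum_i\tau_i\tilde\zeta_i\Big|\leq
Cn\sqrt\eps\sum_a(j_a/n)^{1/6}\leq Cn^{0.995}\sqrt\eps .
\end{equation*}
By symmetrization and the contraction principle \cite{LT}, uniformly on
$\mathcal K$,
\begin{equation*}
\ell\,\Big|\sum_i\tilde\zeta_i\Big|=o(n\eps),\qquad
\sum_i\psi(\tilde\zeta_i)=n\E\psi(\tilde\zeta_1)+o(n\eps).
\end{equation*}
We have $\E\tilde\zeta_1^2=2\|\widetilde M\|_F^2/n^2$,
$\E\tilde\zeta_1^4=O(\eps^2)$ and $0\leq t^2-\psi(t)\leq t^4/\ell^2$. Since
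$\zeta_i(M)=\tilde\zeta_i-\av(\tilde\zeta)$, this proves \eqref{rip}.

By convexity of $\psi$ and $\Tr\Delta=0$,
\begin{equation*}
\sum_i\psi(\zeta_i(X_0+tM))\geq\sum_i\psi(\zeta_i(X_0))+4t\ip{\Delta}{M}.
\end{equation*}
Apply \eqref{rip} to both sums, and let $t$ tend slowly to zero from either
side. This gives \eqref{polar}.

For \eqref{schur}, let $X'=P_jXP_j$ with $j=\lfloor\sqrt n\rfloor$. By
\eqref{tails}, the nuclear norm of $X-X'$ is $O(n^{29/30})$. So replacing $X$
by $X'$ changes $\ip{R}{\alpha X\alpha}$ by $o(n\eps)$. The pair
$(\alpha,X')$ has at most $2n$ real parameters. Inequality \eqref{haar} and a
net of cardinality $e^{Cn\log n}$ give
\begin{equation*}
\sup|\ip{R}{\alpha X'\alpha}|=O\big(\|G\|\,\ell^2n\sqrt\eps\log n\big)=o(n\eps).
\end{equation*}
It remains to note that
$\ip{Q}{\alpha X\alpha}\leq\sum_i\alpha_i^2X_{ii}$, and that
$\sum_i|\zeta_i(X)|=O(n\ell)$ by \eqref{rip}.
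\end{proof}

\begin{prop}\label{response}
Let $V$ be a matrix with at most $n$ columns, determined by the eigenvalues
and the first $m$ eigenvectors. Suppose that $V=P_jV$ with $j=O(n^{2/5})$ and
that $\|V\|^2=O(n\eps)$. Then $\max_i|v_i|=O(1)$ and
\begin{equation*}
\|P\Delta V\|_F+\|G\Delta V-\Delta V-R\Delta V\|_F=o(\sqrt{n\eps}).
\end{equation*}
W.h.p., the rows $y_i$ of $R\Delta V$ satisfy $|y_i|\leq n^{-0.17}$ and
$|\ip{y_i}{v_i}|\leq n^{-0.37}$.
\end{prop}

\begin{proof}
We have $|v_i|^2\leq(P_j)_{ii}\|V\|^2=O(1)$, so
$\|\Delta V\|_F^2=O(n\eps)$. Let $F=PF$ with $\|F\|_F^2=n\eps$. Both matrices
$(V\pm F)(V\pm F)^t$ are admissible, so \eqref{polar} gives
\begin{equation*}
\ip{\Delta V}{F}=n^{-1}\ip{X_0V}{F}+o(n\eps)=o(n\eps)
\end{equation*}
uniformly in $F$. This bounds $\|P\Delta V\|_F$. The second norm is then
bounded using $G=\bar g(I-P)+R$. Finally, apply \eqref{haar} with
$t=n^{-1/2}\log n$ to each entry of $R\Delta V$ and to each
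$\ip{y_i}{v_i}$. This gives $|y_i|\leq t\|G\|\|\Delta V\|_F$ and
$|\ip{y_i}{v_i}|\leq t\|G\|\ell\|V\||v_i|$, which imply the stated bounds.
\end{proof}

\begin{teo}\label{sharp}
Let $0\leq\lambda<1$ be fixed. Then, in probability,
\begin{equation*}
\rank\widehat X=\Big(\frac52+o(1)\Big)\Big(\frac{4n}{15\pi}\Big)^{2/5},\qquad
\frac1n\Tr(Y\widehat X)=2-\Big(\frac57+o(1)\Big)\Big(\frac{15\pi}{4n}\Big)^{2/5}.
\end{equation*}
\end{teo}

\begin{proof}
The laws of the rank and of the value do not depend on $x_*$, so we may take
$x_*$ uniform. As in \cite{PWBM}, the likelihood ratio of $Y$ with respect to
$W$ has second moment
$\E\exp(\lambda^2\ip{x_*}{x_*'}^2/2n)\leq(1-\lambda^2)^{-1/2}$, where $x_*'$
is an independent copy of $x_*$. Hence it suffices to treat $\lambda=0$.

For admissible $X=VV^t$ and diagonal $\alpha$ with $\|\alpha\|\leq\ell$, we
complete the square in $QV$. By \eqref{tails}, $\ip{\alpha}{QXQ}=o(n\eps)$.
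With \eqref{schur}, this gives
\begin{equation}\label{square}
\begin{split}
\ip{S_0+\alpha}{X}\geq{}&\ip{S_0+\alpha}{PXP}-\frac{\Tr(PX)}{n}\|\alpha\|_F^2\\
&+\big\|S_0^{1/2}(QV+G\alpha PV)\big\|_F^2-o(n\eps).
\end{split}
\end{equation}
Here and below, $S_0^{1/2}$ acts only on subspaces where $S_0$ is positive.

\smallskip\noindent\textit{Step 1: upper bound on the value.} By Proposition
\ref{trial}, $\widehat X$ is admissible. Put $M=P\widehat XP$, so that
$\Tr M=n-O(n^{0.62})$. Use \eqref{square} and $\widehat X_{ii}=1$, and
maximize over $\|\alpha\|\leq\ell/2$. We obtain
\begin{equation*}
\ip{S_0}{\widehat X}\geq\ip{S_0}{M}+\frac14\sum_i\psi(\zeta_i(M))-o(n\eps).
\end{equation*}
Since $S_0\succeq\hat\eps I-X_0/n$, estimates \eqref{rip} and
\eqref{constants} imply
\begin{equation}\label{lowerenergy}
\ip{S_0}{\widehat X}\geq\frac57n\eps+\frac{1}{2n}\|M-X_0\|_F^2-o(n\eps).
\end{equation}

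\smallskip\noindent\textit{Step 2: a matching feasible point.} Let
$V_0=X_0^{1/2}$, whose squared row lengths are $1+2\Delta_i$. By Proposition
\ref{response}, the rows of $(I-\Delta)V_0-R\Delta V_0$ have squared lengths
$1+O(n^{-0.34})$. Normalizing them gives a feasible $V_1V_1^t$ with
\begin{equation*}
\|V_1-(V_0-G\Delta V_0)\|_F=o(\sqrt{n\eps}).
\end{equation*}
We have $\|S_0V_0\|_F=O(\eps\sqrt n)$ and $S_0G=Q$. Using Proposition
\ref{response}, \eqref{constants} and \eqref{schur}, we get
\begin{equation}\label{sharptrial}
\|S_0V_1+\Delta V_1\|_F^2=o(n\eps),\qquad
\ip{S_0}{V_1V_1^t}\leq\Big(\frac37+\frac27+o(1)\Big)n\eps .
\end{equation}
Together with \eqref{lowerenergy}, this proves the formula for the value. It
also shows that $\|M-X_0\|_F^2=o(n^2\eps)$.

For fixed $\eta>0$, Proposition \ref{edge} and the Eckart--Young theorem show
that every matrix of rank at most $(1-\eta)\rank X_0$ is at squared distance
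at least $c_\eta n^2\eps$ from $X_0$. Hence
\begin{equation*}
\rank\widehat X\geq\rank M\geq(1-o(1))\frac{5}{2\eps}.
\end{equation*}

\smallskip\noindent\textit{Step 3: the certificate.} Write $S=S_0+\diag(d)$.
By \eqref{gap} and \eqref{sharptrial},
\begin{equation*}
\sum_i\frac{(d_i-\Delta_i)^2}{1+|d_i|}=o(n\eps),\qquad
\sum_id_i=-\Big(\frac57+o(1)\Big)n\eps .
\end{equation*}
Let $J=\{i:|d_i|>\eta_n\}$, where $\eta_n\to0$ sufficiently slowly. Then
$\sum_{i\in J}(1+|d_i|)=o(n\eps)$, and
\begin{equation*}
\diag(d)=\Delta-\tfrac57\eps I+\diag(d\,\one_J)+\Delta',
\end{equation*}
where $\Delta'$ is diagonal, $\|\Delta'\|=o(1)$,
$\|\Delta'\|_F^2=o(n\eps)$ and $\Tr\Delta'=o(n\eps)$.

Let $N=ZZ^t$ be the projection onto $\ker S$, with $Z^tZ=I_j$. By Theorem
\ref{weighted} and \eqref{kernel}, $j=O(1/\eps)$, $\sum_is_i^2=O(1)$, and
$n\eps N$ is admissible. Expanding $N_{ii}=(\sqrt{j/n}+s_i)^2$ shows that
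$\ip{\Delta'}{N}=o(1)$. Define
\begin{equation*}
\mathcal E=\ip{(S_0-\hat\eps I)_+}{PNP}
+\big\|S_0^{1/2}(QZ+G\Delta PZ)\big\|_F^2 .
\end{equation*}
By admissibility and \eqref{schur}, $\mathcal E=O(1)$. Apply \eqref{square}
to $n\eps N$ with $\alpha=\Delta$. Using \eqref{polar} and
$S_0+X_0/n=\hat\eps I+(S_0-\hat\eps I)_+$, we find
\begin{equation*}
\ip{S_0+\Delta-\tfrac57\eps I}{N}\geq\mathcal E-o(1).
\end{equation*}
Now $\ip{S}{N}=0$, and $d_i\geq-0.8$ by Proposition \ref{cavity}. Writing
$Z_J$ for the rows of $Z$ in $J$, we conclude that
\begin{equation}\label{excess}
\mathcal E\leq0.8\,\|Z_J\|_F^2+o(1).
\end{equation}

\smallskip\noindent\textit{Step 4: the exceptional sites.} Choose a
deterministic $p_n=o(n\eps)$ with $|J|\leq p_n$ w.h.p. Apply Proposition
\ref{gordon} to projections of rank $r=O(n^{2/5})$, with $t=\log n$ and
\begin{equation*}
f(y)=-r-\sum_iy_i^2+0.9\max_{|J'|\leq p_n}\sum_{i\in J'}y_i^2 .
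\end{equation*}
The expected supremum is at most
$9p_n\E\max_i\rho_i^2\leq Cp_n(r+\log n)/n=o(1)$. By the spectral theorem,
the resulting inequality extends from projections to all $M'\succeq0$ of norm
$O(1)$ and rank $O(n^{2/5})$:
\begin{equation}\label{hardy}
0.9\sum_{i\in J}M'_{ii}\leq\ip{S_0}{M'}+o(1).
\end{equation}

Fix a large $K$, and let $P'$ be the spectral projection of $S_0$ onto
$(-\infty,K\eps]$. Put $Z'=Z-(I-G\Delta)P'Z$, so that $\|Z'\|=O(1)$. By
Proposition \ref{response} with $V=\sqrt{n\eps}\,P'$, the matrix
$(I-G\Delta)V$ is within Frobenius distance $o(\sqrt{n\eps})$ of a matrix
with bounded rows. Since $|J|=o(n\eps)$, it follows that
$\|Z_J-Z'_J\|_F=o(1)$.

Next, let $F=(P-P')Z$. Admissibility gives $\eps\|F\|_F^2=O(1/K)$, so
\eqref{schur} gives $\|G^{1/2}\Delta F\|_F^2\leq O(1/K)+o(1)$. We have
$PZ'=F$ and $QZ'=QZ+G\Delta PZ-G\Delta F$. Hence
\begin{equation*}
\ip{S_0}{Z'Z'^t}\leq\mathcal E+O(K^{-1/2})+o(1).
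\end{equation*}
Apply \eqref{hardy} to $Z'Z'^t$, and let $K\to\infty$ after $n\to\infty$.
This gives $0.9\|Z_J\|_F^2\leq\mathcal E+o(1)$. With \eqref{excess}, we
obtain $\mathcal E=o(1)$.

Finally, for fixed $\eta>0$,
\begin{equation*}
\rank\widehat X\leq\Tr N\leq\big|\{a:\sigma_a\leq(1+\eta)\hat\eps\}\big|
+\frac{\mathcal E}{\eta\hat\eps}+\Tr(QN).
\end{equation*}
By Proposition \ref{edge}, the first term is
$((1+\eta)^{3/2}+o(1))\frac{5}{2\eps}$. The second is $o(1/\eps)$, and the
third is $O(n^{0.02})$ by \eqref{tails}. Letting $\eta\to0$ completes the
proof.
\end{proof}

\begin{cor}\label{corlap}
Let $L$ be the Gaussian Laplacian matrix \eqref{laplacian}. Then, in
probability,
\begin{equation*}
\lambda_{\mathrm{cor}}(L)=2-\Big(\frac57+o(1)\Big)\Big(\frac{15\pi}{4n}\Big)^{2/5}.
\end{equation*}
At the unique minimizer in \eqref{corrected}, this eigenvalue has
multiplicity $(\frac52+o(1))\big(\frac{4n}{15\pi}\big)^{2/5}$.
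\end{cor}

\begin{proof}
Problem \eqref{corrected} is the dual problem for the objective $L$, written
with $\Lambda=\lambda_{\max}(L+\diag u)I-\diag u$. Hence
\begin{equation*}
n\lambda_{\mathrm{cor}}(L)=\val(L)=\one^tW\one+\val(-W),
\end{equation*}
and the top eigenspace at the minimizer is the kernel of the certificate for
$-W$. The variable $\one^tW\one$ is centered with variance $2n$, so it is
$o(n^{3/5})$. Since $-W$ is a GOE matrix, both claims follow from Theorem
\ref{sharp} and Proposition \ref{facts}(iii).
\end{proof}

\begin{remark}
The exact constants rely on the orthogonal invariance of $S_0$, which fails
for unequal weights. We have therefore not shown that
$\nu^{-2/5}\rank\widehat X$ converges in Theorem \ref{threshold}(a). We
expect that it does, and that the order $\nu^{2/5}$ persists for the
intermediate signal strengths left open here.
\end{remark}

\end{document}
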